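# Tilted iterative model averaging for sparse ultrahigh-dimensional regression with nonignorable missing responses under positivity

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies linear regression with $p\ge n$ covariates when the probability of observing the response is an unknown function of both the covariates and the response. We assume that this probability is bounded away from zero, and that the errors are sub-Gaussian and independent of the covariates. The error distribution is otherwise unknown. We modify iterative model averaging by tilting the residuals and damping the small coefficients. For an $s$-sparse coefficient vector and $R=n/(s\log p)$, the estimation error is of order $R^{-1/2}+\gamma/\sqrt{\log(e+\gamma^2R)}$, where $\gamma$ measures the departure from missing at random. The covariates may have sub-Gaussian marginals and covariance eigenvalues bounded below, with $R\ge\log^5n$. Alternatively, they may be uniformly square integrable and satisfy a small-ball condition, with $R\to\infty$. The procedure uses $s$ and the constants in these assumptions, but not $\gamma$, and it needs no early stopping. For each fixed $\gamma$, its rate is minimax optimal in the worst case over designs when $s^{1+c}\log p\le n$ for some $c>0$.

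**Keywords:** Bayesian information criterion; iterative model averaging; minimax rate; missing not at random; ultrahigh-dimensional regression

**Mathematics Subject Classification:** 62D10, 62J05, 62C20

## 1. Introduction

Most methods for incomplete responses assume that the responses are missing at random (MAR) [1]. This assumption fails when the chance of recording a response depends on its value, in which case the data are missing not at random (MNAR). Regression methods for MNAR data usually impose some structure on the mechanism. For example, Zhao et al. [2] let it factor into a function of the response and a function of the covariates, and D'Haultfœuille et al. [3] let selection become independent of the covariates for large responses.

Model averaging offers an inexpensive way to fit regressions with very many covariates. Lan et al. [4] proposed to average univariate fits to the current residuals repeatedly, with weights given by the Bayesian information criterion (BIC). Their method is a smoothed relative of $L_2$-boosting [5, 6]. Ding et al. [7] combined it with kernel imputation and called the result iterative model averaging (IMA). Their main result, Theorem 3.4, asserts consistency without a rate. It assumes MAR, a smooth response probability bounded away from zero, light-tailed covariates, and a condition on the random weights produced by the algorithm. They left MNAR mechanisms and heavier-tailed covariates as open problems.

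Recent work shows that a lower bound on the response probability can replace structural assumptions when the errors are Gaussian. Ma et al. [8] introduced the realisable contamination model and proved that the coefficients of a normal linear model can be estimated consistently in it. They also showed that the mean of a sub-Gaussian distribution of unknown shape cannot. Verchand et al. [9] considered Gaussian errors and $d<n$ standard Gaussian covariates. At a fixed contamination level, their polynomial-time estimator has error of order $\log\log(n/d)/\sqrt{\log(n/d)}$. Diakonikolas et al. [10] found computational barriers in a larger model of response contamination. The survey [11] notes that optimal rates and efficient algorithms are unknown for most high-dimensional MNAR problems.

This paper addresses both problems left open in [7] by means of a modified IMA procedure. Suppose that the response probability is bounded below, that the errors are sub-Gaussian with scale $\sigma$ and independent of the covariates, and that the design satisfies Condition 3 below, which allows covariates with uniformly integrable squares. For an $s$-sparse vector $\boldsymbol\beta_0$, we prove that with probability tending to one,

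$$\|\hat{\boldsymbol\beta}^M-\boldsymbol\beta_0\|\le C\sigma\left\{\sqrt{\frac{s\log p}{n}}+\frac{\gamma}{\sqrt{\log\{e+\gamma^2n/(s\log p)\}}}\right\}$$

for all iteration numbers $M$ beyond an explicit threshold. Here $\gamma$ is the unknown departure from MAR, defined in (2.1). Under MAR, the bound is the familiar complete-data rate [12]. Without MAR, it still tends to zero. Compared with [8, 9], the errors need not be Gaussian, symmetric or of known shape, and the dimension may grow exponentially in a power of $n$. When $n\ge d\log^2n$, the result also removes the $\log\log$ factor from the bound in [9]. For fixed $\gamma$ and $s^{1+c}\log p\le n$, we prove a matching lower bound.

The procedure draws on several earlier ideas. The use of the tails of the response to overcome selection comes from [3, 8, 9]. Our damping step combines the shrinkage of relaxed greedy algorithms [13] with the trimmed Lasso idea of leaving the largest coefficients unpenalized [14]. The amount of tilting is chosen by Lepski's method [15].

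Section 2 describes the model and the procedure, and Section 3 states the theoretical results. Sections 4 and 5 give conclusions and limitations. The proofs are in the Appendix.

## 2. Methodologies

### 2.1. Nonignorable missing responses and tilted residuals

Let $(y_i,\boldsymbol X_i,\delta_i)$, $i=1,\dots,n$, be independent copies of $(y,\boldsymbol X,\delta)$, where

$$y=\boldsymbol X^\top\boldsymbol\beta_0+\varepsilon,\qquad \boldsymbol X=(x_1,\dots,x_p)^\top,\qquad \mathbb E\boldsymbol X=\mathbf 0,\qquad p\ge n\ge3 .$$

The response $y_i$ is observed if and only if $\delta_i=1$. Write $\pi(\boldsymbol x,y)=\Pr(\delta=1\mid \boldsymbol X=\boldsymbol x,y)$, and let $\gamma\ge0$ be the smallest number such that

$$\pi(\boldsymbol x,y)\le e^{\gamma}\pi(\boldsymbol x,y')\qquad\text{for all }\boldsymbol x,y,y'. \tag{2.1}$$

This is a sensitivity parameter in the spirit of [16]. MAR corresponds to $\gamma=0$, and every mechanism with $\pi\ge C_0$ has $\gamma\le\log(1/C_0)$.

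We add an intercept and put $\boldsymbol Z=(1,\boldsymbol X^\top)^\top=(z_0,\dots,z_p)^\top$. The procedure uses the $N=\sum_i\delta_i$ observed cases. Let $\boldsymbol Y\in\mathbb R^N$ be their response vector, and let $\mathbf Z=(\boldsymbol z_0,\dots,\boldsymbol z_p)$ be their design matrix. Define

$$\langle\boldsymbol u,\boldsymbol u'\rangle_N=\frac{\boldsymbol u^\top\boldsymbol u'}{N},\qquad \|\boldsymbol u\|_N^2=\langle\boldsymbol u,\boldsymbol u\rangle_N,\qquad d_j=\|\boldsymbol z_j\|_N,\qquad |\boldsymbol v|_d=\sum_{j=0}^pd_j|v_j| .$$

The Euclidean norm is $\|\cdot\|$, and $\boldsymbol v_T$ denotes $\boldsymbol v$ with the entries outside $T$ set to zero.

Let $\sigma>0$ be an upper bound on the scale of the errors. For an integer level $\ell\ge1$, set $\lambda=\sqrt\ell/\sigma$ and $K=e^{3\ell}$, and define

$$\psi_\ell(u)=\int_0^u\min\{1,K^{-1}\cosh(\lambda t)\}\,dt . \tag{2.2}$$

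Residuals will be passed through $\psi_\ell$, which gives the large ones more relative weight. To see why this helps, note that selection changes $\mathbb Ee^{\pm\lambda\varepsilon}$ by a factor of at most $e^\gamma$, whereas a shift by $t$ changes it by the factor $e^{\pm\lambda t}$. Selection can therefore imitate only shifts of order $\gamma/\lambda$. The unknown shape of the error distribution has the same effect at every $\boldsymbol x$, and the intercept absorbs it.

**Remark 2.1.** *We do not retain the imputation step of [7], which averages marginal imputations over the covariates. Take independent covariates, $y=x_1+\varepsilon$ and $\pi\equiv1/2$. The population version of the imputed value is $p^{-1}\sum_j\mathbb E(y\mid x_j)=x_1/p$. The completed response then has slope $(1+1/p)/2$ rather than $1$.*

*Least squares on the observed cases avoids this bias under MAR, but not in general. Suppose that $x_1=\pm1$, that $\varepsilon$ is normal, and that $\pi$ equals $1$ when $x_1\varepsilon>0$ and $e^{-\gamma}$ otherwise. Then $\mathbb E(\varepsilon\mid\boldsymbol X,\delta=1)=x_1\tanh(\gamma/2)\,\mathbb E|\varepsilon|$.*

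### 2.2. Univariate model averaging with a working response

Given a working response $\boldsymbol u\in\mathbb R^N$, the $j$-th candidate model has the least squares coefficient $\hat b_j=\langle\boldsymbol z_j,\boldsymbol u\rangle_N/d_j^2$, with $\hat b_j=0$ if $d_j=0$. As in [4, 7], the candidate models and the null model are scored by

$$\mathrm{BIC}_j=N\log\|\boldsymbol u-\boldsymbol z_j\hat b_j\|^2+\log N+2\log p,\qquad \mathrm{BIC}_{\varnothing}=N\log\|\boldsymbol u\|^2 .$$

The weights are

$$\hat\omega_j=\frac{\exp(-\mathrm{BIC}_j/2)}{\exp(-\mathrm{BIC}_\varnothing/2)+\sum_{j'=0}^p\exp(-\mathrm{BIC}_{j'}/2)},\qquad j=0,\dots,p .$$

If some candidate models fit $\boldsymbol u$ exactly, they share all the weight equally. The averaged coefficient vector is $\hat{\boldsymbol b}(\boldsymbol u)=(\hat\omega_0\hat b_0,\dots,\hat\omega_p\hat b_p)^\top$.

### 2.3. Iterative model averaging with damping

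Fix an integer sparsity level $s\ge1$ and positive tuning constants $c_1,c_2,c_3$ with $c_2\le1$. Put

$$R=\frac{n}{s\log p},\qquad k=c_1s,\qquad \eta_\ell=\frac{c_2}{se^{3\ell}},\qquad \mathcal T=\Big\{T\subseteq\{0,\dots,p\}:\sum_{j\in T}\lceil d_j^2\rceil\le k\Big\}.$$

At level $\ell$, start from $\hat{\boldsymbol\theta}^0=\mathbf 0\in\mathbb R^{p+1}$. In iteration $m$, choose $T_m\in\mathcal T$ to minimize $|\hat{\boldsymbol\theta}^{m-1}_{T^c}|_d$, and set

$$\tilde{\boldsymbol\theta}^m=\hat{\boldsymbol\theta}^{m-1}-\eta_\ell\,\hat{\boldsymbol\theta}^{m-1}_{T_m^c},\qquad \boldsymbol u^{(m)}=\psi_\ell(\boldsymbol Y-\mathbf Z\tilde{\boldsymbol\theta}^m),\qquad \hat{\boldsymbol\theta}^m=\tilde{\boldsymbol\theta}^m+\hat{\boldsymbol b}(\boldsymbol u^{(m)}), \tag{2.3}$$

where $\psi_\ell$ acts entrywise. If all $d_j=1$, the first step shrinks all but the $\lfloor k\rfloor$ largest coefficients. Let $\hat{\boldsymbol\beta}^M_\ell$ be $\hat{\boldsymbol\theta}^M$ without its intercept.

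### 2.4. Algorithmic steps of the tilted IMA procedure

A higher level reduces the selection bias but increases the stochastic error. The last step of the algorithm balances the two.

**Algorithm 1: Tilted iterative model averaging**

1. Set $J=\max\{1,\lfloor(\log R)/20\rfloor\}$ and $M_0=\lceil2\eta_J^{-1}\log(e+R\|\boldsymbol Y\|_N^2/\sigma^2)\rceil$. Choose any $M\ge M_0$.
2. For $\ell=1,\dots,J$, run $M$ iterations of (2.3) to obtain $\hat{\boldsymbol\beta}^M_\ell$.
3. Put $V_\ell=c_3\sigma e^{4\ell}/\sqrt R$. Let $\hat\ell$ be the smallest $\ell$ such that $\|\hat{\boldsymbol\beta}^M_\ell-\hat{\boldsymbol\beta}^M_{\ell'}\|\le V_{\ell'}$ for all $\ell<\ell'\le J$. Return $\hat{\boldsymbol\beta}^M=\hat{\boldsymbol\beta}^M_{\hat\ell}$.

Finding $T_m$ is a knapsack problem with integer weights, which dynamic programming solves in $O(ps)$ operations. One iteration therefore costs $O(np)$ when $s\le n$. If $R\to\infty$ and $\mathbb Ey^2/\sigma^2$ is bounded, then under Condition 1 below $M_0=O_p(sR^{3/20}\log R)=o_p(n)$.

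## 3. Theoretical properties

The distribution of the data may change with $n$, while the constants $C_0\in(0,1)$, $C_1\ge2$ and $C_2\in(0,1]$ are fixed. Let $\Delta_s$ be the sum of the $p-s$ smallest values of $|\beta_{0j}|$, so that $\Delta_s=0$ when $\boldsymbol\beta_0$ is $s$-sparse.

**Condition 1:** $\pi(\boldsymbol x,y)\ge C_0$ for all $\boldsymbol x$ and $y$.

**Condition 2:** The error $\varepsilon$ is independent of $\boldsymbol X$, and $\mathbb Ee^{t\varepsilon}\le e^{\sigma^2t^2/2}$ for all real $t$.

**Condition 3:** One of the following holds.

- (a) $\max_j\mathbb E\exp(x_j^2/C_1)\le2$, $\lambda_{\min}[\mathrm{Cov}(\boldsymbol X)]\ge C_2$, and $R\ge\log^5n$.
- (b) The variables $x_j^2$ are uniformly integrable over $j$ and $n$, $\max_j\mathbb Ex_j^2\le C_1$, $\Pr(|\boldsymbol Z^\top\boldsymbol v|\ge C_2\|\boldsymbol v\|)\ge C_2$ for all $\boldsymbol v\in\mathbb R^{p+1}$, and $R\to\infty$.

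Condition 1 keeps only the positivity part of Condition 1 in [7]. For errors independent of the covariates, the distributional requirements in Conditions 2 and 3(a) follow from Conditions 3 and 7 there. Condition 3(b) is a small-ball condition as in [18]. It covers, for instance, multivariate $t$ covariates with a well-conditioned scale matrix and any fixed number of degrees of freedom above two. We assume neither smoothness nor any property of the fitted weights.

Two requirements go beyond those stated in [7]. One is the independence in Condition 2, which Remark 3.2 shows cannot be weakened to a zero conditional mean. The other is a restriction on $s\log p$ in place of $s=o(n)$. Theorem 3.5 shows that a restriction of this kind is necessary.

**Theorem 3.1.** *For every working response $\boldsymbol u$, the numbers $g_j=d_j\hat b_j$ satisfy*

$$\max_jg_j^2\le4\sum_{j=0}^p\hat\omega_jg_j^2+\frac{8\log p}{N}\|\boldsymbol u\|_N^2 .$$

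Thus BIC averaging captures a fixed fraction of the best univariate fit, up to a term of the size of the noise. No gap between the leading coefficients is needed.

For the next result, fix $\ell$, write $\eta=\eta_\ell$, and define

$$\rho(u)=\int_0^u\psi_\ell(t)\,dt,\qquad \mathcal L(\boldsymbol\theta)=\frac1N\sum_{i:\delta_i=1}\rho(y_i-\boldsymbol Z_i^\top\boldsymbol\theta),\qquad \tau_m=\min_{T\in\mathcal T}|\hat{\boldsymbol\theta}^m_{T^c}|_d .$$

**Theorem 3.2.** *For any $\boldsymbol\theta\in\mathbb R^{p+1}$, let $\Phi_m=\mathcal L(\hat{\boldsymbol\theta}^m)-\mathcal L(\boldsymbol\theta)+\eta\tau_m^2/4$. Then for $m\ge1$,*

$$\Phi_m\le(1-\eta)\Phi_{m-1}+4\eta^2\big|\boldsymbol\theta-\hat{\boldsymbol\theta}^{m-1}_{T_m}\big|_d^2+\frac{\log p}{2N}\|\boldsymbol u^{(m)}\|_N^2 .$$

This inequality controls the fit and the total size of the small coefficients together. It takes the place of the assumption on the weights in Condition 6(iii) of [7].

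**Theorem 3.3.** *Under Conditions 1–3, there are choices of $c_1$ and $c_2$ and a constant $C_3$, depending only on $C_0,C_1,C_2$, such that with probability tending to one,*

$$\|\hat{\boldsymbol\beta}^M_\ell-\boldsymbol\beta_0\|\le C_3\left(\frac{\sigma\gamma}{\sqrt\ell}+\frac{\sigma e^{4\ell}}{\sqrt R}+\frac{\Delta_s}{\sqrt s}\right)\qquad\text{for all }1\le\ell\le J\text{ and }M\ge M_0 .$$

The three terms are the selection bias, the stochastic error and the cost of approximate sparsity. Choosing the level from the data gives the main result.

**Theorem 3.4.** *Under Conditions 1–3, take $c_1$ and $c_2$ as in Theorem 3.3 and $c_3=4C_3$. There is a constant $C_4$, depending only on $C_0,C_1,C_2$, such that with probability tending to one,*

$$\sup_{M\ge M_0}\|\hat{\boldsymbol\beta}^M-\boldsymbol\beta_0\|\le C_4\left\{\sigma\sqrt{\frac{s\log p}{n}}+\frac{\sigma\gamma}{\sqrt{\log(e+\gamma^2R)}}+\frac{\Delta_s}{\sqrt s}\right\}. \tag{3.1}$$

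*In particular, if $\sigma$ is bounded and $\Delta_s=o(\sqrt s)$, then $\sup_{M\ge M_0}\|\hat{\boldsymbol\beta}^M-\boldsymbol\beta_0\|\to_p0$, whether or not the responses are missing at random.*

The same estimator thus attains the complete-data rate under MAR and remains consistent under every other mechanism allowed by Condition 1. Condition 6(ii) of [7] implies $\Delta_s\to0$ by the Cauchy–Schwarz inequality, with $s$ the size of the active set there. Our requirement on the small coefficients is therefore weaker.

**Remark 3.1.** *Suppose that there are $d\le n/\log^2n$ standard Gaussian covariates, as in the model of [9]. Append independent standard Gaussian covariates until $p=n$, and take $s=d$. Then Condition 3(b) holds and $R\ge\sqrt{n/d}$. Under Conditions 1 and 2, the bound (3.1) gives an error of order $\sigma/\sqrt{\log(n/d)}$.*

**Theorem 3.5.** *Let the $x_j$ be independent and uniform on $\{-1,1\}$, and let $\varepsilon\sim\mathrm N(0,\sigma^2)$ be independent of them. Suppose that $p/s\to\infty$, and let $0\le\gamma\le\log(1/C_0)$. There is a constant $c_4>0$, depending only on $C_0$, with the following property for large $n$. For every estimator $\check{\boldsymbol\beta}$, there are an $s$-sparse $\boldsymbol\beta_0$ and a mechanism satisfying Condition 1 and inequality (2.1) such that, with probability at least $1/2$,*

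$$\|\check{\boldsymbol\beta}-\boldsymbol\beta_0\|\ge c_4\sigma\left\{\sqrt{\frac{s\log(p/s)}{n}}+\frac{\gamma}{\sqrt{\log(e+\gamma^2sR)}}\right\}.$$

By the Paley–Zygmund inequality, this design meets the distributional requirements of both parts of Condition 3 with $C_1=2$ and $C_2=3/16$. The upper and lower bounds have the same order if $p\ge s^{1+c}$ and either $\gamma^2R=O(1)$ or $\gamma^2R\ge s^c$, for some $c>0$. They also have the same order for every fixed $\gamma\ge0$ when $R\to\infty$ and $s^{1+c}\log p\le n$. In these ranges, (3.1) is the minimax rate over $s$-sparse vectors, in the worst case over the permitted designs and error distributions.

**Remark 3.2.** *Two natural relaxations of Condition 2 destroy identifiability when $\gamma>0$. Take the design of Theorem 3.5 and $q=\sqrt{C_0}$.*

*(i) Let the errors have the Laplace density $f(u)=e^{-|u|}/2$, and let $h=\gamma/2$. The model $y=hx_1+\varepsilon$ with $\pi=qf(y)/f(y-hx_1)$ produces the same observed data as the model $y=\varepsilon$ with $\pi\equiv q$. Hence sub-exponential errors do not suffice.*

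*(ii) Let $y$ have conditional density $\phi(y)\{1+hx_1\,\mathrm{sign}(y)\}$, where $\phi$ is the standard normal density and $h>0$ is small. Take $\pi=q/\{1+hx_1\,\mathrm{sign}(y)\}$. The regression is linear with a nonzero slope, and the errors are conditionally centered and sub-Gaussian. Yet the observed data are distributed as under $y\sim\mathrm N(0,1)$ independent of $\boldsymbol X$, with $\pi\equiv q$.*

## 4. Conclusions

After its residuals are tilted and its small coefficients damped, iterative model averaging estimates a sparse regression vector without the MAR assumption. The result requires a response probability bounded below, sub-Gaussian errors independent of the covariates, and the design and sparsity requirements of Condition 3. The estimator adapts to the unknown departure from MAR, and its error bound holds for all $M\ge M_0$. The rate is minimax optimal in the ranges described after Theorem 3.5.

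## 5. Discussion and future work

Our results concern Algorithm 1 and not the unmodified estimator of [7]. The algorithm needs $s$, $\sigma$ and the constants in Conditions 1 and 3, and adaptation to $s$ and $\gamma$ together remains open. The constants have not been optimized, and we report no numerical study.

The upper and lower bounds can differ in order when $\gamma^2R$ diverges more slowly than every power of $s$. The lower bound also uses one particular design, so it does not exclude faster rates for others. Finally, it would be useful to know how quickly $C_0$ may tend to zero.

## References

1. R. Little, D. Rubin, *Statistical analysis with missing data*, 3 Eds., John Wiley & Sons, 2019.
2. J. Zhao, Y. Yang, Y. Ning, Penalized pairwise pseudo likelihood for variable selection with nonignorable missing data, *Statist. Sinica*, **28** (2018), 2125–2148.
3. X. D'Haultfœuille, A. Maurel, Y. Zhang, Extremal quantile regressions for selection models and the black–white wage gap, *J. Econometrics*, **203** (2018), 129–142.
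4. W. Lan, Y. Ma, J. Zhao, H. Wang, C. L. Tsai, Sequential model averaging for high dimensional linear regression models, *Statist. Sinica*, **28** (2018), 449–469.
5. P. Bühlmann, Boosting for high-dimensional linear models, *Ann. Statist.*, **34** (2006), 559–583.
6. Y. Luo, M. Spindler, J. Kueck, High-dimensional $L_2$-boosting: rate of convergence, arXiv:1602.08927.
7. X. Ding, T. Su, Y. Zhang, An efficient iterative model averaging framework for ultrahigh-dimensional linear regression models with missing data, *AIMS Math.*, **10** (2025), 13795–13824.
8. T. Ma, K. A. Verchand, T. B. Berrett, T. Wang, R. J. Samworth, Estimation beyond missing (completely) at random, arXiv:2410.10704.
9. K. A. Verchand, A. Pensia, S. Haque, R. Kuditipudi, High-dimensional estimation with missing data: statistical and computational limits, arXiv:2603.16712.
10. I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia, D. Xie, Robust regression with adaptive contamination in response: optimal rates and computational barriers, arXiv:2604.04228.
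11. A. Maleki, S. Sen, S. Balakrishnan, V. Zuber, C. Gao, R. Dudeja, et al., High-dimensional statistics: reflections on progress and open problems, arXiv:2605.05076.
12. G. Raskutti, M. J. Wainwright, B. Yu, Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls, *IEEE Trans. Inform. Theory*, **57** (2011), 6976–6994.
13. A. R. Barron, A. Cohen, W. Dahmen, R. A. DeVore, Approximation and learning by greedy algorithms, *Ann. Statist.*, **36** (2008), 64–94.
14. D. Bertsimas, M. S. Copenhaver, R. Mazumder, The trimmed Lasso: sparsity and robustness, arXiv:1708.04527.
15. O. V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.*, **35** (1991), 454–466.
16. P. R. Rosenbaum, Sensitivity analysis for certain permutation inferences in matched observational studies, *Biometrika*, **74** (1987), 13–26.
17. R. I. Oliveira, The lower tail of random quadratic forms with applications to ordinary least squares, *Probab. Theory Related Fields*, **166** (2016), 1175–1194.
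18. G. Lecué, S. Mendelson, Sparse recovery under weak moment assumptions, *J. Eur. Math. Soc.*, **19** (2017), 881–904.
19. N. Srebro, K. Sridharan, A. Tewari, Smoothness, low noise and fast rates, *Adv. Neural Inf. Process. Syst.*, **23** (2010). Extended version: Optimistic rates for learning with a smooth loss, arXiv:1009.3896.
20. M. Ledoux, M. Talagrand, *Probability in Banach spaces*, Springer, 1991.

## Appendix

The procedure is scale equivariant, so we take $\sigma=1$. The letter $C$ denotes positive constants that depend only on $C_0,C_1,C_2$. Sums over $i$ run over the observed cases, $\boldsymbol\varepsilon\in\mathbb R^N$ collects their errors, and $\mathbf e_j$ is the $j$-th coordinate vector. Let $S$ consist of the index $0$ and the indices of the $s$ largest $|\beta_{0j}|$. We take $c_1=3C_1/C_0$ and write $\tau_*=\sum_{j\notin S}d_j|\beta_{0j}|$.

*Proof of Theorem 3.1.* The claim is immediate if $\boldsymbol u=\mathbf 0$ or if some candidate fits exactly. Otherwise let $r_j=g_j^2/\|\boldsymbol u\|_N^2$ and $r=\max_jr_j<1$. We may assume that $r\ge8\log p/N$, since the claim is again immediate if not.

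Up to a common factor, model $j$ has weight $(1-r_j)^{-N/2}$ and the null model has weight $\sqrt Np$. Note that $(1-r)/(1-r/2)\le e^{-r/2}$. Relative to the best model, the null model and the models with $r_j\le r/2$ therefore have total weight at most

$$(\sqrt Np+p)e^{-Nr/4}\le p^2e^{-Nr/4}\le1 .$$

Hence the models with $r_j>r/2$ carry at least half of the weight, and $\sum_j\hat\omega_jr_j\ge r/4$. □

*Proof of Theorem 3.2.* Write $\boldsymbol u=\boldsymbol u^{(m)}$, $\boldsymbol w=\hat{\boldsymbol b}(\boldsymbol u)$, $g_*=\max_j|g_j|$, $\bar g=(\sum_j\hat\omega_jg_j^2)^{1/2}$ and $B=|\boldsymbol\theta-\hat{\boldsymbol\theta}^{m-1}_{T_m}|_d$. By convexity, every $\boldsymbol\theta'$ satisfies

$$\mathcal L(\tilde{\boldsymbol\theta}^m)\le\mathcal L(\boldsymbol\theta')+\langle\boldsymbol u,\mathbf Z(\boldsymbol\theta'-\tilde{\boldsymbol\theta}^m)\rangle_N .$$

Average this over $\boldsymbol\theta'=\hat{\boldsymbol\theta}^{m-1}$ and $\boldsymbol\theta'=\boldsymbol\theta$ with weights $1-\eta$ and $\eta$. Since $\tilde{\boldsymbol\theta}^m=(1-\eta)\hat{\boldsymbol\theta}^{m-1}+\eta\hat{\boldsymbol\theta}^{m-1}_{T_m}$, we obtain

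$$\mathcal L(\tilde{\boldsymbol\theta}^m)\le(1-\eta)\mathcal L(\hat{\boldsymbol\theta}^{m-1})+\eta\mathcal L(\boldsymbol\theta)+\eta g_*B .$$

Next, $\langle\boldsymbol u,\mathbf Z\boldsymbol w\rangle_N=\bar g^2$ and $\|\mathbf Z\boldsymbol w\|_N\le|\boldsymbol w|_d\le\bar g$. As $\rho''\le1$, it follows that $\mathcal L(\hat{\boldsymbol\theta}^m)\le\mathcal L(\tilde{\boldsymbol\theta}^m)-\bar g^2/2$. Also $\tau_m\le(1-\eta)\tau_{m-1}+\bar g$, so $\tau_m^2\le(1-\eta)\tau_{m-1}^2+\bar g^2/\eta$. Together these bounds give

$$\Phi_m\le(1-\eta)\Phi_{m-1}+\eta g_*B-\bar g^2/4 .$$

Now use $\eta g_*B\le g_*^2/16+4\eta^2B^2$ and Theorem 3.1. □

**Lemma A.1.** *Under Conditions 1–3, there are a constant $\kappa\in(0,1]$, depending only on $C_0$ and $C_2$, and numbers $\chi\le Cs^{-1}R^{-1/5}$ such that the following hold with probability tending to one.*

*(i) $N\ge C_0n/2$, $\|\boldsymbol\varepsilon\|_N^2\le C$, $S\in\mathcal T$ and $\tau_*\le C\Delta_s$.*

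*(ii) $\|\mathbf Z\boldsymbol v\|_N^2\ge\kappa\|\boldsymbol v\|^2-\chi|\boldsymbol v|_d^2$ for all $\boldsymbol v\in\mathbb R^{p+1}$.*

*Proof of Lemma A.1.* The bound on $N$ follows from Hoeffding's inequality. Given $\delta_1,\dots,\delta_n$, the observed cases are independent with the law $P_1$ of $(\boldsymbol Z,\varepsilon)$ given $\delta=1$. The density of $P_1$ with respect to the unconditional law lies in $[C_0,1/C_0]$. Write $\mathbb E_1$ for the corresponding expectation.

Under $P_1$, the variable $\varepsilon^2$ and all convex combinations of the $x_j^2$ form a uniformly integrable family with means at most $C_1/C_0$. By the weak law for uniformly integrable arrays, with probability tending to one,

$$\|\boldsymbol\varepsilon\|_N^2\le\frac{2C_1}{C_0},\qquad \sum_{j\in S\setminus\{0\}}d_j^2\le\frac{2C_1}{C_0}s,\qquad \sum_{j\notin S}|\beta_{0j}|d_j^2\le\frac{2C_1}{C_0}\Delta_s .$$

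The second bound gives $\sum_{j\in S}\lceil d_j^2\rceil\le1+s+2C_1s/C_0\le k$. The third gives $\tau_*\le C\Delta_s$ by the Cauchy–Schwarz inequality. This proves (i).

*Part (ii) under Condition 3(a).* Clip each $z_j$ to $[-b,b]$, where $b^2=C_1\log n$. Call the result $\bar z_j$, and put $\xi_j=z_j-\bar z_j$. Since $\xi_j^2\le(z_j^2-b^2)_+$,

$$\mathbb E_1\exp(\xi_j^2/C_1)\le1+2/(C_0n).$$

Hence $\mathbb E_1\xi_j^2\le C/n$. By Markov's inequality and a union bound, $\max_j\sum_i\xi_{ij}^2\le2C_1\log p$ with probability tending to one. For $\|\boldsymbol v\|_1\le1$, Jensen's inequality then bounds both the empirical and the population mean square of $\sum_jv_j\xi_j$ by $C\log p/n$.

We now use Theorem 1 of the extended version of [19] with the squared loss. Consider a class of functions bounded by $b$ whose Rademacher complexity on any $N$ points is at most $\mathcal R$. That theorem implies that, with probability at least $1-1/n$, every $f$ in the class satisfies

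$$\mathbb E_1f^2\le2\|f\|_N^2+C(\mathcal R^2\log^3N+b^2\log n/N).$$

For the class $\{\sum_jv_j\bar z_j:\|\boldsymbol v\|_1\le1\}$, we may take $\mathcal R^2=2b^2\log(2p+2)/N$. Undoing the clipping and using homogeneity, we obtain for all $\boldsymbol v$

$$C_0C_2\|\boldsymbol v\|^2\le\mathbb E_1(\boldsymbol Z^\top\boldsymbol v)^2\le8\|\mathbf Z\boldsymbol v\|_N^2+\frac{C\log^4n\,\log p}{n}\|\boldsymbol v\|_1^2 .$$

The last coefficient is at most $Cs^{-1}R^{-1/5}$, which tends to zero. Taking $\boldsymbol v=\mathbf e_j$ shows that $\min_jd_j^2\ge C_0C_2/16$ for large $n$. Thus $\|\boldsymbol v\|_1\le C|\boldsymbol v|_d$, and (ii) follows.

*Part (ii) under Condition 3(b).* The argument follows [17, 18]. Consider the sets $\{\boldsymbol z:|\boldsymbol z^\top\boldsymbol w|\ge C_2\|\boldsymbol w\|\}$ with $\boldsymbol w$ being $q$-sparse. Each has $P_1$-probability at least $C_0C_2$ and is a union of two half-spaces in $q$ coordinates. These sets therefore cut out at most $(p+1)^q(N+1)^{2q+2}\le e^{Cq\log p}$ subsets of any $N$ points.

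Take $q=\lfloor cn/\log p\rfloor$ with a small constant $c$, so that $q\to\infty$. By the Vapnik–Chervonenkis inequality, with probability tending to one, all these sets have empirical probability at least $C_0C_2/2$. Put $\kappa=C_0C_2^3/2$ and $\mathbf A=\mathbf Z^\top\mathbf Z/N-\kappa\mathbf I$. Then $\boldsymbol w^\top\mathbf A\boldsymbol w\ge0$ for all $q$-sparse $\boldsymbol w$, and in particular every $d_j$ is positive.

Given $\boldsymbol v\ne\mathbf 0$, let $\boldsymbol W$ equal $\mathrm{sign}(v_j)|\boldsymbol v|_d\,\mathbf e_j/d_j$ with probability $d_j|v_j|/|\boldsymbol v|_d$. Then $\mathbb E\boldsymbol W=\boldsymbol v$ and $\boldsymbol W^\top\mathbf A\boldsymbol W\le|\boldsymbol v|_d^2$. The average of $q$ independent copies of $\boldsymbol W$ is $q$-sparse. Taking the expectation of its quadratic form gives

$$0\le(1-1/q)\,\boldsymbol v^\top\mathbf A\boldsymbol v+|\boldsymbol v|_d^2/q .$$

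This is (ii) with $\chi=1/(q-1)\le C/(sR)$. □

**Lemma A.2.** *Under Condition 2, for each $\ell\ge1$ there are numbers $\zeta\in[1/K,1]$ and $a$, with $|a|\le2\sqrt\ell$, such that*

$$\inf_t\mathbb E\psi_\ell'(\varepsilon-t)\ge\frac{3\zeta}4,\qquad \mathbb E\psi_\ell(\varepsilon-a)=0,\qquad \mathbb E|\psi_\ell(\varepsilon-a)|\le\frac{3\zeta}{\sqrt\ell}.$$

*Proof of Lemma A.2.* Let $m_\pm=\mathbb Ee^{\pm\lambda\varepsilon}$, where $\lambda=\sqrt\ell$. Condition 2 implies $\mathbb E\varepsilon=0$, so $1\le m_\pm\le e^{\ell/2}$. Put

$$A=\sqrt{m_+m_-},\qquad t_0=\frac{\log(m_+/m_-)}{2\lambda},\qquad \zeta=A/K .$$

Then $|t_0|\le\lambda/4$. For fixed $t$, the variable $W=\cosh\{\lambda(\varepsilon-t)\}$ satisfies

$$\mathbb EW=A\cosh\{\lambda(t-t_0)\}\ge A,\qquad (\mathbb EW^2)^{1/2}\le e^{\ell}\cosh(\lambda t)\le e^\ell\,\mathbb EW .$$

The second chain uses Minkowski's inequality and $m_\pm\ge1$. Hence $W_0=AW/\mathbb EW$ is at most $W$, has mean $A$, and has second moment at most $A^2e^{2\ell}\le AK$. Since $\min(w,K)\ge w-w^2/(4K)$,

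$$K\,\mathbb E\psi_\ell'(\varepsilon-t)=\mathbb E\min(W,K)\ge\mathbb E\min(W_0,K)\ge3A/4 .$$

This proves the first claim.

From $|\psi_\ell(u)|\le\cosh(\lambda u)/(K\lambda)$ we get

$$\mathbb E|\psi_\ell(\varepsilon-t)|\le\zeta\cosh\{\lambda(t-t_0)\}/\lambda . \tag{A.1}$$

The function $t\mapsto\mathbb E\psi_\ell(\varepsilon-t)$ thus has absolute value at most $\zeta/\lambda$ at $t_0$, and its derivative is at most $-3\zeta/4$ everywhere. It therefore has a root $a$ with $|a-t_0|\le4/(3\lambda)$, so that $|a|\le2\lambda$. Inequality (A.1) and $\cosh(4/3)<3$ give the last claim. □

For each level, let $\boldsymbol\theta^*=(a,\boldsymbol\beta_0^\top)^\top$ and $D(\boldsymbol v)=\mathcal L(\boldsymbol\theta^*+\boldsymbol v)-\mathcal L(\boldsymbol\theta^*)$.

**Lemma A.3.** *Assume Conditions 1 and 2, and fix $\ell\ge1$ and $\nu>0$. Conditionally on $\{(\boldsymbol X_i,\delta_i)\}_{i=1}^n$ with $N\ge1$, with probability at least $1-3/p^2$,*

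$$D(\boldsymbol v)\ge\frac{C_0\zeta}4\|\mathbf Z\boldsymbol v\|_N^2-\nu|\boldsymbol v|_d^2-C\left(\frac{\zeta\gamma^2}{\ell}+\frac{\log p}{N\nu}\right)\qquad\text{for all }\boldsymbol v\in\mathbb R^{p+1}.$$

*Proof of Lemma A.3.* All expectations in this proof are conditional on the covariates and the indicators. The observed errors are then independent. The law of $\varepsilon_i$ has a density $w_i(u)$, proportional to $\pi(\boldsymbol X_i,\boldsymbol X_i^\top\boldsymbol\beta_0+u)$, with respect to the unconditional law of $\varepsilon$. By (2.1), $e^{-\gamma}\le w_i\le e^\gamma$. Hence $C_0\le w_i\le1/C_0$ and $|w_i-1|\le\gamma/C_0$.

Lemma A.2 now gives

$$|\mathbb E\psi_\ell(\varepsilon_i-a)|\le\frac{3\gamma\zeta}{C_0\sqrt\ell},\qquad \inf_t\mathbb E\psi'_\ell(\varepsilon_i-t)\ge\frac{3C_0\zeta}4 .$$

By Taylor's formula, for every real $t$,

$$\mathbb E\{\rho(\varepsilon_i-a-t)-\rho(\varepsilon_i-a)\}\ge\frac{3C_0\zeta}8t^2-\frac{3\gamma\zeta}{C_0\sqrt\ell}|t|\ge\frac{C_0\zeta}4t^2-\frac{C\zeta\gamma^2}{\ell}.$$

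It remains to bound $H=\sup_{\boldsymbol v}\{\mathbb ED(\boldsymbol v)-D(\boldsymbol v)-\nu|\boldsymbol v|_d^2\}$.

Let $\varepsilon_i'$ be conditionally independent copies of the $\varepsilon_i$, and let $\varsigma_i$ be independent random signs. Define

$$\varphi_i(t)=\rho(\varepsilon_i'-a-t)-\rho(\varepsilon_i'-a)-\rho(\varepsilon_i-a-t)+\rho(\varepsilon_i-a).$$

Then $\varphi_i(0)=0$, and $|\varphi_i'|\le|\varepsilon_i-\varepsilon_i'|$ because $\psi_\ell$ is 1-Lipschitz. Put $\xi_i=\varsigma_i|\varepsilon_i-\varepsilon_i'|$ and $\Psi(x)=\exp(C_0^2N\nu x/2)$. Symmetrization and contraction yield

$$\begin{aligned}\mathbb E\Psi(H)&\le\mathbb E\Psi\Big(\sup_{\boldsymbol v}\Big\{\frac1N\sum_i\varsigma_i\varphi_i(\boldsymbol Z_i^\top\boldsymbol v)-\nu|\boldsymbol v|_d^2\Big\}\Big)\\&\le\mathbb E\Psi\Big(\sup_{\boldsymbol v}\Big\{\frac1N\sum_i\xi_i\boldsymbol Z_i^\top\boldsymbol v-\nu|\boldsymbol v|_d^2\Big\}\Big).\end{aligned} \tag{A.2}$$

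The second inequality uses the following step from the proof of Theorem 4.12 in [20]. Let $\varphi$ be $L$-Lipschitz with $\varphi(0)=0$, and consider the two numbers $\max\{t_1\pm\varphi(t_2)\}$, with maxima over a finite subset of $\mathbb R^2$. Replacing $\varphi(t_2)$ by $Lt_2$ decreases neither their sum nor the larger of them. Since $\Psi$ is convex and increasing, it does not decrease the sum of their images under $\Psi$. Apply this to one sign at a time for finitely many $\boldsymbol v$, and then use monotone convergence.

The density bound and Condition 2 give

$$\mathbb Ee^{t\xi_i}=\mathbb E\cosh\{t(\varepsilon_i-\varepsilon_i')\}\le1+C_0^{-2}(e^{t^2}-1)\le e^{t^2/C_0^2}.$$

The same bound holds for $U_j=\sum_i\xi_iz_{ij}/(\sqrt Nd_j)$, where $U_j=0$ if $d_j=0$. Integrating it over a centered normal $t$ with variance $C_0^2/4$ gives $\mathbb E\exp(C_0^2U_j^2/8)\le\sqrt2$. The last supremum in (A.2) is at most $\max_jU_j^2/(4N\nu)$, so $\mathbb E\Psi(H)\le\sqrt2(p+1)$. By Markov's inequality, $H\le6\log p/(C_0^2N\nu)$ with probability at least $1-3/p^2$. □

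*Proof of Theorem 3.3.* Put $c_0=C_0/8$ and $c_2=c_0\kappa/(256c_1)$. We work on the event of Lemma A.1 and on the events of Lemma A.3 with $\nu=\eta_\ell/48$, $\ell=1,\dots,J$. Their intersection has probability tending to one.

Fix a level and write $\eta=\eta_\ell$. Since $\zeta\ge1/K$, and $K\le R^{3/20}$ for large $n$, we have uniformly in $\ell$

$$\eta k\le\frac{c_0\kappa\zeta}{256},\qquad \frac\chi\eta\le CR^{-1/20}\to0,\qquad \frac{\log p}{N\eta\zeta}\le\frac{CK^2}{R}\to0 . \tag{A.3}$$

*Step 1: bounds in the weighted norm.* Let $\hat{\boldsymbol\theta}=\hat{\boldsymbol\theta}^m$, $T=T_{m+1}$ and $\boldsymbol v=\boldsymbol v_m=\hat{\boldsymbol\theta}^m-\boldsymbol\theta^*$. Both $S$ and $T$ belong to $\mathcal T$, so $|\boldsymbol v_{S\cup T}|_d\le\sqrt{2k}\|\boldsymbol v\|$. Therefore

$$|\boldsymbol v|_d\le\sqrt{2k}\|\boldsymbol v\|+\tau_m+\tau_* . \tag{A.4}$$

The optimality of $T$ gives $|\hat{\boldsymbol\theta}_{S\setminus T}|_d\le|\hat{\boldsymbol\theta}_{T\setminus S}|_d$. Hence

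$$|\boldsymbol\theta^*_{S\setminus T}|_d\le|\boldsymbol v_{S\setminus T}|_d+|\boldsymbol v_{T\setminus S}|_d+|\boldsymbol\theta^*_{T\setminus S}|_d ,$$

and consequently

$$|\boldsymbol\theta^*-\hat{\boldsymbol\theta}_T|_d=|\boldsymbol v_T|_d+|\boldsymbol\theta^*_{S\setminus T}|_d+|\boldsymbol\theta^*_{(S\cup T)^c}|_d\le2\sqrt{2k}\|\boldsymbol v\|+\tau_* . \tag{A.5}$$

*Step 2: a lower bound on $\Phi_m$.* Take $\boldsymbol\theta=\boldsymbol\theta^*$ in Theorem 3.2, so that $\Phi_m=D(\boldsymbol v_m)+\eta\tau_m^2/4$. Define

$$Q_m=c_0\zeta\|\mathbf Z\boldsymbol v_m\|_N^2+\frac{c_0\kappa\zeta}2\|\boldsymbol v_m\|^2+\frac\eta8\tau_m^2,\qquad \mathcal E=\frac{\zeta\gamma^2}\ell+\frac{\ell\log p}{N\eta}+\eta\tau_*^2 .$$

Apply Lemma A.1(ii) to half of the first term in the bound of Lemma A.3. For large $n$ we have $\nu+\chi\le\eta/24$, and so

$$D(\boldsymbol v_m)\ge c_0\zeta\|\mathbf Z\boldsymbol v_m\|_N^2+c_0\kappa\zeta\|\boldsymbol v_m\|^2-\frac\eta{24}|\boldsymbol v_m|_d^2-C\mathcal E .$$

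By (A.4), $|\boldsymbol v_m|_d^2\le6k\|\boldsymbol v_m\|^2+3\tau_m^2+3\tau_*^2$. Together with (A.3), this gives

$$Q_m\le\Phi_m+C\mathcal E\qquad\text{for all }m\ge0 . \tag{A.6}$$

*Step 3: contraction.* Since $|\psi_\ell(u)|\le|u|$,

$$\|\boldsymbol u^{(m+1)}\|_N\le\|\boldsymbol\varepsilon\|_N+|a|+\|\mathbf Z\boldsymbol v_m\|_N+\eta\tau_m\le C\sqrt\ell+\|\mathbf Z\boldsymbol v_m\|_N+\eta\tau_m .$$

By this bound and (A.5), the last two terms in Theorem 3.2 at iteration $m+1$ sum to at most

$$64\eta^2k\|\boldsymbol v_m\|^2+8\eta^2\tau_*^2+\frac{3\log p}{2N}\big(C\ell+\|\mathbf Z\boldsymbol v_m\|_N^2+\eta^2\tau_m^2\big)\le\frac\eta2Q_m+C\eta\mathcal E .$$

The last inequality holds for large $n$ by (A.3). Using (A.6), we conclude that

$$\Phi_{m+1}\le(1-\eta/2)\Phi_m+C\eta\mathcal E .$$

Moreover, $\Phi_0\le\mathcal L(\mathbf 0)\le\|\boldsymbol Y\|_N^2/2$. Since $\eta\ge\eta_J$, every $M\ge M_0$ satisfies

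$$\Phi_M\le e^{-\eta M/2}\|\boldsymbol Y\|_N^2/2+C\mathcal E\le1/R+C\mathcal E .$$

Finally, (A.6), (A.3) and Lemma A.1(i) give

$$\|\hat{\boldsymbol\beta}^M_\ell-\boldsymbol\beta_0\|^2\le\|\boldsymbol v_M\|^2\le\frac C\zeta\Big(\frac1R+\mathcal E\Big)\le C\left(\frac{\gamma^2}\ell+\frac{\ell K^2}R+\frac{\Delta_s^2}s\right).$$

As $\ell K^2\le e^{8\ell}$, the theorem follows. □

*Proof of Theorem 3.4.* Work on the event of Theorem 3.3, and fix $M\ge M_0$. Let $G_\ell=C_3(\gamma/\sqrt\ell+\Delta_s/\sqrt s)$. The error at level $\ell$ is at most $G_\ell+V_\ell/4$, where $G_\ell$ is nonincreasing and $V_\ell$ is increasing.

Let $\ell^*$ be the smallest level with $G_\ell\le V_\ell/4$, or $J$ if there is none. For $\ell>\ell^*$ we have $\|\hat{\boldsymbol\beta}^M_{\ell^*}-\hat{\boldsymbol\beta}^M_\ell\|\le V_{\ell^*}/2+V_\ell/2\le V_\ell$. Thus $\hat\ell\le\ell^*$, and

$$\|\hat{\boldsymbol\beta}^M-\boldsymbol\beta_0\|\le G_{\ell^*}+5V_{\ell^*}/4 .$$

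If $\ell>\ell^*$, the right side is at most $3V_\ell/2$. If $\ell<\ell^*$, then $G_{\ell^*}\le G_\ell$ and $V_{\ell^*}=e^4V_{\ell^*-1}<4e^4G_{\ell^*-1}\le4e^4G_\ell$. Hence

$$\|\hat{\boldsymbol\beta}^M-\boldsymbol\beta_0\|\le C\min_{1\le\ell\le J}(G_\ell+V_\ell).$$

Put $x=\gamma^2R$ and take $\ell=\min[J,\max\{1,\lfloor\log(e+x)/20\rfloor\}]$. Since $x\le CR$, we have $\ell\ge\log(e+x)/C$. Also,

$$e^{4\ell}\le e^4(e+x)^{1/5}\le C\big\{1+\sqrt{x/\log(e+x)}\big\}.$$

These two bounds give (3.1). The middle term of (3.1) is increasing in $\gamma$, and $\gamma\le\log(1/C_0)$. Consistency therefore follows from $R\to\infty$. □

*Proof of Theorem 3.5.* It suffices to prove the lower bound for each of the two terms separately. We use Fano's inequality in the following form. Suppose that $m\ge16$ parameters have pairwise distances at least $2r$, and that the corresponding laws of the sample have Kullback–Leibler divergence at most $(\log m)/4$ from one fixed law. Then every estimator has error at least $r$ with probability at least $1/2$ under one of them.

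*The first term.* Take $\pi\equiv1$, and form $s$ disjoint blocks of $b=\lfloor p/s\rfloor$ coordinates. Consider the $b^s$ vectors that have one entry $h$ in each block and are zero elsewhere. At most $2^sb^{s/2}$ of them differ from a given one in fewer than $s/2$ blocks. We can therefore select $m\ge(b/4)^{s/2}$ of them with pairwise distances at least $h\sqrt s$. The divergence from the law with $\boldsymbol\beta_0=\mathbf 0$ is $nsh^2/2$. The choice $h^2=\log(b/4)/(4n)$ gives the first term.

*The second term.* Let $\gamma>0$. As in the lower bounds of [8], we make the observed densities agree on a central interval. Put

$$q=\sqrt{C_0},\qquad \Lambda^2=4\log(e+\gamma^2n/\log p),\qquad h=c\gamma/\Lambda,$$

where $c\le1/4$ is small enough that $h\le1$. For $j=1,\dots,p$, take $\boldsymbol\beta_0=h\mathbf e_j$ and

$$\pi_j(\boldsymbol x,y)=\begin{cases}q\,\phi(y)/\phi(y-hx_j),&|y|\le\Lambda,\\ q,&|y|>\Lambda.\end{cases}$$

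Since $h\Lambda+h^2/2\le\gamma/2$, we have $qe^{-\gamma/2}\le\pi_j\le qe^{\gamma/2}$. Thus $C_0\le\pi_j\le1$, and inequality (2.1) holds.

Compare this model with the one having $\boldsymbol\beta_0=\mathbf 0$ and $\pi\equiv q$. Given $\boldsymbol x$, the two sub-densities of the observed response agree on $[-\Lambda,\Lambda]$. With $G$ standard normal, the Cauchy–Schwarz inequality gives

$$I:=\int_{|y|>\Lambda}\frac{\{\phi(y-hx_j)-\phi(y)\}^2}{\phi(y)}\,dy\le\Pr(|G|>\Lambda)^{1/2}\big\{\mathbb E(e^{hG-h^2/2}-1)^4\big\}^{1/2}\le Ch^2e^{-\Lambda^2/4}.$$

The two probabilities of nonresponse differ by at most $q\sqrt I$. The chi-square divergence for one observation is therefore at most $qI+q^2I/(1-q)\le CI$. Hence the Kullback–Leibler divergence for the sample is at most

$$\frac{Cnh^2}{e+\gamma^2n/\log p}\le Cc^2\log p .$$

Here $C$ depends only on $C_0$, and the bound is at most $(\log p)/4$ for small $c$. The $p$ parameters have pairwise distances $\sqrt2h$. Since $n/\log p=sR$, Fano's inequality gives the second term. □
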